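\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of equivariance in amortized quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Posterior expectations can be computed by a quadrature field, a
permutation-equivariant network that moves $M$ samples before signed weights
are solved at the new positions. No rate is known for such fields, nor whether
they can match a quadrature designed for one posterior. We answer both
questions for the squared-exponential kernel, weights of $\ell_1$ norm
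$M^{o(1)}$, and \emph{stable} fields, whose nodes are a function of Gaussian
noise with Jacobian of norm $M^{o(1)}$ in whitened coordinates. For the
standard Gaussian in dimension $d\to\infty$, with bandwidth of order $\sqrt d$,
unit-sum weights and $M$ a non-integer power of $d$, we find the exact
asymptotics of the best error: moving the samples removes one more polynomial
degree than reweighting them. For a Gaussian or uniform prior on sequences whose
$a$th amplitude is $a^{-\alpha}$, $\alpha>1/2$, and any bounded likelihood, the
best exponent of the squared error is $2\alpha$, and reweighted independent
points already attain it. For the uniform prior and a smooth likelihood bounded
away from zero, such as that of a linear inverse problem with Gaussian noise,
the best exponent of an arbitrary quadrature is $4\alpha-1$. There a stable
equivariant field, however it is trained, obtains only the square root of the
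available gain over Monte Carlo.
\end{abstract}

\section{Introduction}

The answer to a Bayesian inverse problem is a posterior
distribution~\citep{stuart}, and what is reported from it is a list of
expectations. When each evaluation of the integrand is a simulation, the cost
of an expectation is the number $M$ of quadrature nodes. Monte Carlo gives a
squared error of order $1/M$. Designed nodes do better, but they are usually
optimized again for each observation.

\citet{siahkoohi} proposed to do this work once. A set-equivariant network, the
quadrature field, displaces $M$ posterior samples, and a linear solve supplies
the weights. That paper proves that the returned rule is never worse than the
samples, and it leaves the rate open. Its experiments raise two further
questions. The displacement accounts for less and less of the gain as $M$
grows, so it is unclear what moving the samples contributes. The field also
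keeps up with a greedy search run for each observation, which suggests that
nothing is lost by using it.

We show that equivariance has a price. The nodes of an equivariant field are
exchangeable. If they also depend stably on Gaussian noise, they inherit
concentration of measure. We prove that these two properties force the
polynomial features of the nodes to be as nearly orthogonal as those of
independent samples, except along one direction in the space of weights. As a
result, stable exchangeable nodes that stay spread out in $\R^d$, and number
between $d^{c}$ and $d^{n-c}$ for some $c>0$, cannot match all moments up to
degree $n+1$ better than Monte Carlo does (Theorem~\ref{thm:barrier}). This
holds for every target and all signed weights, and the field may know the
posterior exactly.

For the squared-exponential kernel and weights of $\ell_1$ norm $M^{o(1)}$, we
match this bound by constructions in two regimes (Table~\ref{tab:main}). For a
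high-dimensional Gaussian, the displacement is worth exactly one polynomial
degree, and one explicit layer obtains it (Theorem~\ref{thm:high}). For inverse
problems on sequence space, with a Gaussian or uniform prior of polynomial
decay and a bounded likelihood, the best stable field has the same exponent as
reweighted independent points (Theorem~\ref{thm:rate}). For the uniform prior
and a smooth positive likelihood, nodes that are not exchangeable square the
gain over Monte Carlo (Theorem~\ref{thm:price}). Those nodes can be drawn
without seeing the observation, so the loss is not caused by amortization
itself.

\begin{table}[h]
\centering
\caption{Squared worst-case error times $M$. The function
$\mathcal P_\gamma(n)$ is the probability that a Poisson variable of mean
$\gamma$ is at least $n$. The last column omits factors $M^{o(1)}$.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
 & Gaussian in $\R^d$, $d^{n-1}\ll M\ll d^n$ & uniform prior, smooth likelihood\\
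 & (Theorem~\ref{thm:high}) & (Theorems~\ref{thm:rate} and~\ref{thm:price})\\
\midrule
Monte Carlo & $\mathcal P_\gamma(1)$ & $1$\\
reweighted samples & $\mathcal P_\gamma(n)$ & $M^{-(2\alpha-1)}$\\
best stable exchangeable nodes & $\mathcal P_\gamma(n+1)$ & $M^{-(2\alpha-1)}$\\
best nodes & not determined here & $M^{-2(2\alpha-1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

The closest work is \citet{siahkoohi}, whose quantitative result is that
reweighting lowers the Monte-Carlo error by a fixed fraction. Equivariant maps
of point sets also occur in learned low-discrepancy sets~\citep{rusch} and in
particle systems that descend the maximum mean
discrepancy~\citep{arbel,belhadji}. For random nodes with solved weights there
are spectral upper bounds, with signed weights~\citep{bach} and more recently
with positive ones~\citep{hayakawa,neumayer}. We know of no earlier lower bound
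that separates equivariantly moved nodes from arbitrary nodes.

It is known that arbitrary nodes can do much better than random ones.
\citet{victoir} and \citet{kuperberg} thin product rules with error-correcting
codes. On the cube, the latter reaches degree $t$ with
$O(d^{\lfloor t/2\rfloor})$ equally weighted nodes, where a count of parameters
suggests $d^{t-1}$. \citet{zech} use the symmetry of the measure to double the
dimension-independent rate of sparse grids. The rule in
Theorem~\ref{thm:price} combines these ideas with the logarithmic derivative of
\citet{goppa}. It serves only as a comparison, and we claim no novelty for it.
The upper bound in Theorem~\ref{thm:rate} is least squares followed by a
control-variate correction, as in \citet{migliorati}. Our contributions are the
lower bounds and the field that attains them in high dimension.

For independent data, the near-orthogonality of polynomial features and the
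resulting staircase of errors are due to \citet{ghorbani}; see also
\citet{amini} and \citet{kaushik}. Our nodes all depend on one another. We
replace independence by the inequality of \citet{pisier}, iterated over
derivatives of mean zero as in \citet{adamczak} and over flattenings of a
tensor as in \citet{rajendran}. Continuity is known to obstruct symmetry
breaking in equivariant networks~\citep{dym}. Gaussian concentration has been
used to limit Lipschitz generative models~\citep{salmona} and Lipschitz
optimization algorithms~\citep{huang}.

\section{Kernel quadrature}

\subsection{Worst-case error and moments}

Fix an observation, and let $\rho$ be its posterior on $\R^d$ or on $\ell_2$. A
quadrature is a signed measure $Q=\sum_{j=1}^M w_j\delta_{z_j}$. The kernel is
$k(x,x')=\exp(-h|x-x'|^2/2)$, with feature map $\Phi(x)=k(\cdot,x)$. The largest
error of $Q$ on the unit ball of the reproducing kernel Hilbert space is
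$\MMD(Q,\rho)=|\int\Phi\dd(Q-\rho)|$~\citep{gretton}. We write $|\cdot|$ for
every Hilbert norm, including the Hilbert--Schmidt norm of a matrix or tensor,
and $\|\cdot\|$ for the operator norm.

For any center $c$ we have $k(x,x')=k(c,x)k(c,x')\exp(h\ip{x-c}{x'-c})$.
Expanding the exponential gives
\begin{equation}\label{eq:fock}
\MMD^2(Q,\rho)=\sum_{\ell\ge0}\frac{h^\ell}{\ell!}
\Big|\int (x-c)^{\otimes\ell}\,k(c,x)\dd(Q-\rho)(x)\Big|^2 .
\end{equation}
A lower bound on moment errors that holds for all weights is therefore a lower
bound on the discrepancy.

\subsection{Monte Carlo estimation}

Independent samples with equal weights have expected squared discrepancy
$(1-\iint k\dd\rho\dd\rho)/M$, which \citet{siahkoohi} calls the floor. We write
$Q_{\mathrm{rw}}$ for $M$ independent samples of $\rho$ with the unit-sum
weights that minimize the discrepancy.

\section{Stable fields}\label{sec:fields}

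\subsection{Exchangeability and stability}

All limits are as $M\to\infty$, and the field may change with $M$. For a random
variable $Y\ge0$ and a number $b$, write $Y\prec b$ if
$(\E Y^q)^{1/q}\le C_{q,\epsilon}M^\epsilon b$ for all $q<\infty$ and
$\epsilon>0$, with $C_{q,\epsilon}$ independent of $M$.

Random nodes $Z=(z_1,\dots,z_M)\in\R^{dM}$ are \emph{exchangeable} if permuting
them preserves their joint law. They are \emph{$L$-stable} if
\[
Z=F(\xi),\qquad \|DF(\xi)\|\prec L,
\]
where $\xi$ is a finite or countable family of independent standard Gaussians
and $F$ belongs to the Gaussian Sobolev space. \emph{Stable} means $1$-stable.
Every map with Lipschitz constant $M^{o(1)}$ qualifies. The map $F$ contains
both the sampler and the field, and it may depend on $\rho$ in any way.

An equivariant field applied to independent samples has exchangeable nodes.
Stability holds, for example, for a fixed number of softmax attention layers
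and tokenwise Lipschitz layers on top of a Lipschitz sampler, if the scores and
values are bounded and Lipschitz and all these bounds are uniform in $M$ and
$d$. Indeed the attention weights are then $O(1/M)$, so a perturbation $g$ of
the tokens changes output $j$ by at most $C(|g_j|+M^{-1}\sum_i|g_i|)$; see
\citet{castin} for finer estimates. It also holds for the flow of a uniformly
Lipschitz vector field on $\R^{dM}$, started from stable nodes and run for time
$o(\log M)$.

\subsection{An explicit field}

Let $H_\nu$ be the orthonormal Hermite polynomials on $\R^d$, and put
$K_r(x,y)=\sum_{|\nu|=r}H_\nu(x)H_\nu(y)$. For standard Gaussian samples
$x_1,\dots,x_M$ and a degree $n$, define
\begin{equation}\label{eq:field}
\delta_j=-\frac1M\sum_{i=1}^M\sum_{r=1}^n\frac1r\nabla_2K_r(x_i,x_j),
\qquad
z_j=\frac{x_j+(|x_j|^2\delta_j-\ip{x_j}{\delta_j}x_j)/d}
{\sqrt{1+(|x_j|^2|\delta_j|^2-\ip{x_j}{\delta_j}^2)/d^2}},
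\end{equation}
where $\nabla_2$ is the gradient in the second argument. This is one gradient
step on the errors of the Hermite moments, corrected so that $|z_j|=|x_j|$. The
map commutes with permutations and with orthogonal transformations. Each $z_j$
is therefore standard Gaussian, and the equal-weight rule is unbiased for every
integrable function.

\section{The equivariance barrier}

We first state the obstruction for moments, where no kernel is involved, and
then apply it in the two regimes. The proofs are in Appendix~\ref{app:proofs}.

\subsection{The moment barrier}

For exchangeable nodes put $c=\E z_1$ and $v=\E|z_1-c|^2$. For a signed measure
$\sigma$ with finite moments, the normalized error of degree $r$ is
\[
e_r=v^{-r/2}\Big|\int(x-c)^{\otimes r}\dd(Q-\sigma)(x)\Big| .
\]

\begin{theorem}[The moment barrier]\label{thm:barrier}
Let $z_1,\dots,z_M\in\R^d$ be exchangeable and $L$-stable, with $v>0$ and
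$d\le M^{O(1)}$. Put $\kappa=\max(1,L^2d/v)$. Fix integers $\ell>n\ge1$ and
$\eta>0$, and suppose that
\begin{equation}\label{eq:budget}
\kappa^n\Big(d^{-1/2}+M^{-1}+\sqrt{M/d^n}\Big)\le M^{-\eta}.
\end{equation}
Let $\sigma$ be deterministic; it may depend on $M$. Then, with probability
tending to one, simultaneously for all $w\in\R^M$,
\begin{equation}\label{eq:barrier}
e_\ell+M^{-\eta/2}\sum_{r<\ell}e_r\;\ge\;(1-M^{-\eta/2})\,|w| .
\end{equation}
If the nodes are independent, \eqref{eq:barrier} also holds for $\ell=n$.
\end{theorem}

Unit-sum weights have $|w|\ge M^{-1/2}$, which is asymptotically the value of
$e_\ell$ for Gaussian Monte Carlo. The number $\kappa$ compares the sensitivity
of the nodes with their spread, and it equals one for standard Gaussian
samples. If $\kappa=M^{o(1)}$ and $d^{\epsilon}\le M\le d^{t-1-\epsilon}$, then
with probability tending to one no weights make the rule exact to degree $t$
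for a given probability measure. By contrast, the $2d$ vertices of a
cross-polytope are exact to degree three for the Gaussian, and
$O(d^{\lfloor t/2\rfloor})$ nodes reach degree $t$ on the
cube~\citep{kuperberg}.

The mechanism is as follows. Stability makes the Gram matrix of the degree-$n$
features close to its mean in operator norm. Exchangeability makes that mean a
multiple of the identity on the weights that sum to zero. Only the constant
weight vector can therefore produce cancellation in degree $n$. Cancellation in
degree $n+1$ would need $d$ such vectors, one for each coordinate multiplying
the weights.

\subsection{The gain from moving the samples}

Let $\mathcal P_\gamma(n)=e^{-\gamma}\sum_{r\ge n}\gamma^r/r!$. The bandwidth
below has the order given by the median heuristic.

\begin{theorem}[Moving gains one degree]\label{thm:high}
Let $\rho=\mathcal N(0,I_d)$, $h=\gamma/d$ and $M=d^{\beta+o(1)}$, with
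$\gamma,\beta>0$ fixed and $\beta$ not an integer. Put $n=\lceil\beta\rceil$.
\begin{enumerate}
\item[(i)] $M\,\MMD^2(Q_{\mathrm{rw}},\rho)\to\mathcal P_\gamma(n)$ in
probability.
\item[(ii)] Let the nodes be stable and exchangeable, and let $W=M^{o(1)}$ and
$\epsilon>0$. With probability tending to one, all unit-sum weights with
$\|w\|_1\le W$ give $M\,\MMD^2(Q,\rho)\ge\mathcal P_\gamma(n+1)-\epsilon$.
\item[(iii)] The nodes \eqref{eq:field} are stable and exchangeable, and with
equal weights $M\,\E\,\MMD^2(Q,\rho)\to\mathcal P_\gamma(n+1)$.
\end{enumerate}
\end{theorem}

The best stable field thus has the margin below the floor that reweighting has
with $dM$ samples. Within this class, no depth or training improves the leading
term of \eqref{eq:field}.

\subsection{The rate for inverse problems}

Now take the space $\ell_2$, with $h=1$, and fix $\alpha>1/2$. The
\emph{whitened coordinates} of $x$ are $u_a=a^\alpha x_a$, $a\ge1$. Under the
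prior $\pi$ they are independent, and either all standard Gaussian or all
uniform on $[-1,1]$. The posterior $\rho$ is fixed and has a density $p$ with
respect to $\pi$. Nodes in $\ell_2$ are called $L$-stable if their first $M$
whitened coordinates are $L$-stable.

\begin{theorem}[The rate of stable fields]\label{thm:rate}
Let the prior be Gaussian or uniform.
\begin{enumerate}
\item[(i)] Fix an integer $n\ge2$, put $\theta=1/(7n^2)$, and let the nodes be
exchangeable and $M^\theta$-stable. With probability tending to one, all
weights with $\|w\|_1\le M^\theta$ give
\[
\MMD^2(Q,\rho)\ge M^{-2\alpha-6\alpha/n}.
\]
The bound on the weights can be dropped if each of the first $M$ whitened
coordinates of $z_1$ has variance at least $M^{-\theta}$.
\item[(ii)] Let $p$ be bounded and $\epsilon>0$. There are stable, independent
and identically distributed nodes that, with probability tending to one, admit
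unit-sum weights with $\|w\|_1=O(1)$ and
$\MMD^2(Q,\rho)\le M^{-2\alpha+\epsilon}$.
\end{enumerate}
\end{theorem}

Part~(i) applies with every $n$ to stable nodes with $\|w\|_1\le M^{o(1)}$, so
for bounded $p$ their best exponent is exactly $2\alpha$. This covers every
measurable forward map with finitely many observations and Gaussian noise. The
nodes in part~(ii) are prior samples, with each coordinate multiplied by a
bounded factor in the Gaussian case.

\begin{theorem}[The price of equivariance]\label{thm:price}
Let the prior be uniform. Suppose that, on its support, $p$ has continuous
partial derivatives of all orders, $p\ge1/B$, and
$|\partial_x^\nu p|\le B^{|\nu|+1}\nu!$ for every multi-index $\nu$. Then
\[
\MMD^2(Q_{\mathrm{rw}},\rho)=M^{-2\alpha+o(1)}\ \text{in probability},
\qquad
\inf_Q\MMD^2(Q,\rho)=M^{-(4\alpha-1)+o(1)},
\]
where the infimum is over all signed $M$-node quadratures. The second rate is
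attained in expectation by nonnegative unit-sum weights on random nodes whose
law does not depend on $p$.
\end{theorem}

The hypothesis holds for a bounded linear forward map $A:\ell_2\to\R^m$ with
Gaussian noise (Appendix~\ref{app:price}). The theorem also shows that
Theorem~\ref{thm:rate}(i) needs both of its hypotheses on the nodes. A good
realization of these nodes, held fixed, is stable. A random permutation of it
is exchangeable.

\subsection{Positive weights without stability}

For positive weights the same exponent appears under a different hypothesis,
which involves neither symmetry nor continuity. It is enough that each node
remains correlated with its sample.

\begin{proposition}[Nodes correlated with their samples]\label{prop:positive}
Let the prior be Gaussian or uniform, let $p$ be bounded, and let
$x_1,\dots,x_M$ be independent samples of $\rho$. Fix an even $n\ge4$, let
$u(x)$ be the first $d=\lceil M^{1/(n-2)}\rceil$ whitened coordinates of $x$, and
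let $\tau=M^{-o(1)}$. With probability tending to one, every quadrature with
nonnegative weights and
$\ip{u(z_j)}{u(x_j)}\ge\tau|u(z_j)|\,|u(x_j)|$ for all $j$ satisfies
$\MMD^2(Q,\rho)\ge M^{-2\alpha-4\alpha/(n-2)}$.
\end{proposition}

\section{Discussion}

The results are asymptotic, and those on the discrepancy concern one kernel. In
sequence space, stability is measured in whitened coordinates, and we claim
nothing for fields that are Lipschitz only in the ambient norm. A field whose
Jacobian grows like a large power of $M$ is also outside
Theorem~\ref{thm:rate}(i). We have not measured the Jacobians of the networks
trained by \citet{siahkoohi}. Their shrinking gain from displacement agrees
qualitatively with Theorems~\ref{thm:high} and~\ref{thm:rate}, but the theorems
do not predict values at those node counts. The gap to the unrestricted optimum
is proved for the uniform prior only.

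The remedy is compatible with amortization. The selection step of
\citet{siahkoohi} accepts any unit-sum candidate, so the nodes of
Theorem~\ref{thm:price} can be added to it without losing the never-worse
guarantee. It remains open how the best exponent depends on a polynomial
Jacobian bound, or on a limited number of labels that break the symmetry.

\section{Conclusion}

For the squared-exponential kernel and weights of subpolynomial norm, we have
determined what a stable equivariant field can achieve in two regimes. For a
high-dimensional Gaussian it gains one degree over reweighting. For the inverse
problems considered here it gains nothing in the exponent over reweighted
independent points. With a uniform prior and a smooth positive likelihood, its
margin below the floor is at best the square root of the optimal margin, up to
subpolynomial factors.

\appendix
\section{Proofs}\label{app:proofs}

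\subsection{The setting}

Degrees are fixed, and the constants $C,c_0>0$ do not depend on $M$. They may
change from line to line. By H\"older's inequality, $\prec$ is preserved by
products. It is also preserved by maxima of $M^{O(1)}$ variables that obey the
same moment bounds. If $Y\prec b$, then $Y\le M^\epsilon b$ with probability
tending to one. We write $O_\prec(b)$ for a term whose norm is $\prec b$.

We use three matrix inequalities, for matrices with at most $N$ rows and
columns, $N\ge2$, and for $q\ge2$.
\begin{itemize}
\item[(K)] For fixed matrices $B_i$ and independent standard Gaussians $g_i$,
the $L^q$ norm of $\|\sum_i g_iB_i\|$ is at most
$C\sqrt{q+\log N}\,\max(\|\sum_iB_iB_i^\top\|,\|\sum_iB_i^\top B_i\|)^{1/2}$
\citep[Theorem~1.5, integrated]{tropp}. We call the two norms in the maximum
the row variance and the column variance.
\item[(R)] For independent centered symmetric matrices $Y_i$, the $L^q$ norm of
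$\|\sum_iY_i\|$ is at most $C(q+\log N)$ times the sum of
$\|\sum_i\E Y_i^2\|^{1/2}$ and the $L^q$ norm of $\max_i\|Y_i\|$
\citep[Theorem~A.1, with symmetrization]{chen}.
\item[(C)] The average of $m$ independent positive semidefinite matrices with
mean $I$ and norm at most $K$ dominates $I/2$, except with probability at most
$Ne^{-m/(8K)}$ \citep[Theorem~1.1]{tropp}.
\end{itemize}

\begin{lemma}[Concentration of stable nodes]\label{lem:pisier}
Let $Z$ be $L$-stable, and let $g=(g_1,\dots,g_M)$ be an independent standard
Gaussian vector in $\R^{dM}$. Let $G$ be a polynomial, or a smooth Lipschitz
map, with values in a finite-dimensional space with any norm $\|\cdot\|_*$. If
$\|DG(Z)g\|_*\prec b$, then $\|G(Z)-\E G(Z)\|_*\prec Lb$. In particular,
uniformly over deterministic $x_0$,
\begin{equation}\label{eq:shell}
\max_j\Big||z_j-x_0|-(\E|z_j-x_0|^2)^{1/2}\Big|\prec L .
\end{equation}
\end{lemma}

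\begin{proof}
Pisier's inequality~\citep[Theorem~2.2]{pisier} states that
$\E\Psi(f(\xi)-\E f)\le\E\Psi(\frac\pi2Df(\xi)\xi')$ for convex $\Psi$ and an
independent copy $\xi'$ of $\xi$. Apply it to $f=G\circ F$ and
$\Psi=\|\cdot\|_*^q$; Sobolev maps are covered by approximation. Given $\xi$,
the vector $DF(\xi)\xi'$ is Gaussian with covariance at most $\|DF(\xi)\|^2I$.
Adding an independent centered Gaussian turns it into a copy of
$\|DF(\xi)\|g$, and by Jensen's inequality this can only increase the
expectation. H\"older's inequality gives the first claim. Smooth approximations
of the norm then give $|z_j-x_0|=\E|z_j-x_0|+O_\prec(L)$. The mean and the root
mean square differ by at most the standard deviation, which gives
\eqref{eq:shell}.
\end{proof}

The \emph{Appell tensors} of a random vector $z\in\R^d$ with finite moments are
the symmetric tensors $A_n(x)$ defined by the formal series
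\[
\sum_{n\ge0}\frac{\ip{A_n(x)}{t^{\otimes n}}}{n!}
=\frac{e^{\ip tx}}{\E e^{\ip tz}} .
\]
Let $\Sym$ be the orthogonal projection onto symmetric tensors, and let
$m_r=\E z^{\otimes r}$. Comparing coefficients gives $A_0=1$ and, for $n\ge1$,
\begin{gather}
\E A_n(z)=0,\qquad DA_n(x)g=n\Sym(g\otimes A_{n-1}(x)),\label{eq:app1}\\
A_n(x)=\sum_{r=0}^n\binom nr\Sym\big(x^{\otimes(n-r)}\otimes A_r(0)\big),
\qquad
A_n(0)=-\sum_{r=1}^n\binom nr\Sym\big(m_r\otimes A_{n-r}(0)\big).\label{eq:app2}
\end{gather}

\subsection{The Gram matrix of stable exchangeable nodes}\label{app:gram}

In this subsection the nodes are exchangeable, stable and centered,
$d\le M^{O(1)}$, and $A_n$ are the Appell tensors of $z_1$.

\begin{lemma}[One node]\label{lem:one}
For each fixed $n\ge1$:
\begin{enumerate}
\item[(a)] $|TA_n(z_1)|\prec|T|$, uniformly over deterministic linear maps $T$
into Euclidean spaces. In particular $|A_n(z_1)|\prec d^{n/2}$,
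$|z_1|\prec\sqrt d$ and $v\prec d$.
\item[(b)] $|z_1|^2=v+O_\prec(\sqrt d)$ and $|A_n(0)|\prec d^{(n-1)/2}$.
\item[(c)] $\E|A_n(z_1)|^2=v^n+O_\prec(d^{n-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The claim is trivial in degree zero. For a symmetric tensor $T$ of order
$n$, the variable $\ip{T}{A_n(z_1)}$ is centered. Its derivative in the
direction $g$ is $n\ip{g_1}{T'A_{n-1}(z_1)}$, where $T'$ is $T$ read as a
$d\times d^{n-1}$ matrix. Induction and Lemma~\ref{lem:pisier} give
$|\ip{T}{A_n(z_1)}|\prec|T|$. For a linear map, apply this to the symmetrized
rows and use the triangle inequality in $L^{q/2}$.

(b) The first claim follows from \eqref{eq:shell} and $v\prec d$. For an
independent copy $z_1'$, part (a) in degree one gives
$|m_r|^2=\E\ip{z_1}{z_1'}^r\prec d^{r/2}$. Since $m_1=0$, we get
$|m_r|\prec d^{(r-1)/2}$ for all $r\ge1$. Now use induction in the second
identity of \eqref{eq:app2}.

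(c) By (b) and \eqref{eq:app2},
$A_n(z_1)=z_1^{\otimes n}+O_\prec(d^{(n-1)/2})$. Also
$|z_1|^{2n}=v^n+O_\prec(d^{n-1/2})$.
\end{proof}

Let $\mathbf A_n$ be the $M\times d^n$ matrix with rows $A_n(z_j)$. For
$n\ge1$, let $\mathbf B_n$ be the $Md\times d^{n-1}$ matrix with the same
entries, whose rows are indexed by $j$ and the first tensor index.

\begin{lemma}[Two flattenings]\label{lem:flat}
$\|\mathbf A_n\|^2\prec M+d^n$ and $\|\mathbf B_n\|^2\prec Md+d^n$.
\end{lemma}

\begin{proof}
We use induction, starting from $\|\mathbf A_0\|^2=M$ and
$\|\mathbf B_1\|^2=\sum_j|z_j|^2\prec Md$. For $n\ge1$ both matrices have mean
zero, so by Lemma~\ref{lem:pisier} it suffices to bound their derivatives in
the direction $g$. We apply (K) conditionally on $Z$, and write $\mathbf e_j$
for standard basis vectors.

Up to the factor $n$ and the projection $\Sym$, the derivative of
$\mathbf A_n$ is
$\sum_{j,a}g_{ja}\,\mathbf e_j(\mathbf e_a\otimes A_{n-1}(z_j))^\top$. Its row
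variance is $d\max_j|A_{n-1}(z_j)|^2\prec d^n$, and its column variance is
$\|\mathbf A_{n-1}\|^2$. This proves the first bound.

For $n\ge2$, the derivative of $\mathbf B_n$ is a sum of $n$ matrices, one for
each tensor slot that $g_j$ can occupy. For the first slot the rows are
$g_{ja}A_{n-1}(z_j)$, so the squared norm is at most
$\max_j|g_j|^2\|\mathbf A_{n-1}\|^2\prec Md+d^n$. For any other slot the matrix
is, after permuting columns,
$\sum_{j,a}g_{ja}\,\mathbf e_j\otimes C_j\otimes\mathbf e_a^\top$, where $C_j$
is $A_{n-1}(z_j)$ read as a $d\times d^{n-2}$ matrix. Its row variance is
$d\max_j\|C_j\|^2\prec d^n$. Its column variance is
$\|\sum_jC_j^\top C_j\|=\|\mathbf B_{n-1}\|^2$.
\end{proof}

\begin{lemma}[One exceptional direction]\label{lem:gram}
Let $M\le d^n$, $\mathbf G=\mathbf A_n\mathbf A_n^\top$ and
$\mathbf J=\mathbf 1\mathbf 1^\top/M$. There is a random $\mathcal E\ge0$ with
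\[
\mathbf G\succeq v^n(I-\mathbf J)-\mathcal E I,\qquad
\mathcal E\prec d^n\big(d^{-1/2}+M^{-1}+\sqrt{M/d^n}\big).
\]
For independent nodes the term $\mathbf J$ can be omitted.
\end{lemma}

\begin{proof}
The derivative of $\mathbf G$ in the direction $g$ is
$n(\mathbf R+\mathbf R^\top)$, where
\[
\mathbf R=\sum_{j,a}g_{ja}\,\mathbf e_jy_{ja}^\top,\qquad
y_{ja}=\mathbf A_n\big(\mathbf e_a\otimes A_{n-1}(z_j)\big)\in\R^M .
\]
By Lemmas~\ref{lem:one} and~\ref{lem:flat}, the row and column variances of
$\mathbf R$ are
\begin{align*}
\max_j\sum_a|y_{ja}|^2&=\max_j|\mathbf B_nA_{n-1}(z_j)|^2\prec(Md+d^n)\,d^{n-1},\\
\Big\|\sum_{j,a}y_{ja}y_{ja}^\top\Big\|
&=\|\mathbf A_n(I_d\otimes\mathbf A_{n-1}^\top\mathbf A_{n-1})\mathbf A_n^\top\|
\prec d^n(M+d^{n-1}).
\end{align*}
Hence (K) and Lemma~\ref{lem:pisier} give
$\|\mathbf G-\E\mathbf G\|\prec\sqrt{Md^n}+d^{n-1/2}$.

By exchangeability, $\E\mathbf G=\lambda(I-\mathbf J)+\lambda'\mathbf J$, where
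$0\le\lambda,\lambda'\le\E\|\mathbf A_n\|^2\prec d^n$. A diagonal entry equals
$\lambda+(\lambda'-\lambda)/M$, so Lemma~\ref{lem:one}(c) gives
$|\lambda-v^n|\prec d^{n-1/2}+d^n/M$. Take
$\mathcal E=\|\mathbf G-\E\mathbf G\|+|\lambda-v^n|$. For independent nodes,
$\E\mathbf G$ is diagonal by \eqref{eq:app1}, so $\lambda'=\lambda$.
\end{proof}

\subsection{Theorem~\ref{thm:barrier}: the moment barrier}

Translate and rescale so that $c=0$ and $L=1$. This changes neither $e_r$ nor
$\kappa$, and now $v\ge d/\kappa$. Condition \eqref{eq:budget} implies
$M\le d^n$. Put $f(x)=x^{\otimes(\ell-n)}\otimes A_n(x)$.

\emph{The Gram matrix.} The Gram matrix of the vectors $f(z_j)$ is the
entrywise product $\mathbf H\circ\mathbf G$, where
$\mathbf H_{ij}=\ip{z_i}{z_j}^{\ell-n}$. Entrywise multiplication by a positive
semidefinite matrix preserves the semidefinite order. Therefore
\[
\mathbf H\circ\mathbf G\succeq(v^n-\mathcal E)\operatorname{diag}\mathbf H
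-\frac{v^n}{M}\mathbf H,
\qquad
\|\mathbf H\|\le\|\mathbf A_1\|^2\max_j|z_j|^{2(\ell-n-1)} .
\]
The second bound uses $\ell>n$. By Appendix~\ref{app:gram} and
\eqref{eq:budget},
\[
\frac{\mathcal E}{v^n}\prec M^{-\eta},\qquad
\max_j\Big|\frac{|z_j|^2}{v}-1\Big|\prec\frac{\kappa}{\sqrt d}\le M^{-\eta},\qquad
\frac{\|\mathbf A_1\|^2}{Mv}\prec\kappa\Big(\frac1d+\frac1M\Big)\le M^{-\eta}.
\]
So $S_w=\sum_jw_jf(z_j)$ satisfies
$|S_w|^2\ge(1-O_\prec(M^{-\eta}))\,v^\ell|w|^2$ for all $w$ at once. For
independent nodes and $\ell=n$, this is the last statement of
Lemma~\ref{lem:gram}.

\emph{The target.} Write $\int f\dd\sigma$ as a multiple of a deterministic
unit tensor $b$. Projecting orthogonally to $b$ gives
\[
\Big|\int f\dd(Q-\sigma)\Big|^2\ge|S_w|^2-\ip{S_w}{b}^2
\ge|S_w|^2-|w|^2\sum_j\ip{f(z_j)}{b}^2 .
\]
Read $b$ as a $d^{\ell-n}\times d^n$ matrix. Lemma~\ref{lem:one}(a) gives
$|\ip{f(z_j)}{b}|\le|z_j|^{\ell-n}|bA_n(z_j)|\prec v^{(\ell-n)/2}$. The last sum
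is thus $\prec Mv^{\ell-n}\le v^\ell\kappa^nM/d^n\le v^\ell M^{-\eta}$. With
probability tending to one,
\[
v^{-\ell/2}\Big|\int f\dd(Q-\sigma)\Big|\ge(1-M^{-\eta/2})|w|
\quad\text{for all }w .
\]

\emph{Return to monomials.} By \eqref{eq:app2}, the left side is at most
$e_\ell+\sum_{r=1}^n\binom nr|A_r(0)|v^{-r/2}e_{\ell-r}$. By
Lemma~\ref{lem:one}(b),
$|A_r(0)|v^{-r/2}\prec\kappa^{r/2}d^{-1/2}\le M^{-\eta}$. This proves
\eqref{eq:barrier}. \qed

\subsection{Theorem~\ref{thm:high}: the gain from moving the samples}

\paragraph{The lower bounds.}
Suppose (ii) fails. Along a subsequence, with probability bounded away from
zero, some admissible weights give
$M\,\MMD^2<\mathcal P_\gamma(n+1)-\epsilon\le1$. We work on the intersection of
this event with finitely many events whose probability tends to one.

The function $t\mapsto e^{-ht^2/2}$ is $\sqrt h$-Lipschitz. By
\eqref{eq:shell}, the unit sum, and $\|w\|_1\le M^{o(1)}$,
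\[
\int k(0,\cdot)\dd Q=e^{-h(|c|^2+v)/2}+o(1),\qquad
\int k(c,\cdot)\dd Q=e^{-hv/2}+o(1).
\]
Both test functions have norm one, so these integrals are within $o(1)$ of the
integrals against $\rho$. Those satisfy
$\int k(c,\cdot)\dd\rho\le\int k(0,\cdot)\dd\rho=(1+h)^{-d/2}\to e^{-\gamma/2}$.
Hence $h(|c|^2+v)\to\gamma$ and $\liminf hv\ge\gamma$. So $hv\to\gamma$ and
$\kappa\to1$, and \eqref{eq:budget} holds for some $\eta>0$ because
$0<\beta<n$.

Apply Theorem~\ref{thm:barrier} to $\sigma=k(c,\cdot)\rho$ and the weights
$\tilde w_j=w_jk(c,z_j)$. These sum to $e^{-\gamma/2}+o(1)$, so
$M|\tilde w|^2\ge e^{-\gamma}-o(1)$. By \eqref{eq:fock},
$\MMD^2=\sum_\ell(hv)^\ell e_\ell^2/\ell!$, so each $e_r$ is $O(M^{-1/2})$. Then
\eqref{eq:barrier} gives $Me_\ell^2\ge e^{-\gamma}-o(1)$ for each fixed
$\ell>n$. Summing sufficiently many terms gives a contradiction.

For the samples themselves, $c=0$ and $v=d$, and
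$k(0,x_j)=e^{-\gamma/2}+o(1)$ uniformly in $j$. Thus
$M|\tilde w|^2\ge e^{-\gamma}-o(1)$ for all unit-sum weights. The degree
$\ell=n$ is now allowed, and the same argument gives the lower bound in (i).

\paragraph{Two identities.}
Let $\Phi=\sum_{r\ge0}\Phi_r$ be the decomposition by Hermite degree. If $X,X'$
are standard Gaussian with correlation $t$ in each coordinate, then
\[
\sum_rt^r\,\E|\Phi_r|^2=\E k(X,X')=(1+2h(1-t))^{-d/2}\to e^{-\gamma(1-t)} .
\]
Hence $\sum_{r\ge m}\E|\Phi_r|^2\to\mathcal P_\gamma(m)$ for each $m$. Next, let
$\Gamma(x,y)$ be Hilbert-valued with $\int\Gamma(x,y)\dd\rho(x)=0$, and put
$\Gamma_1(x)=\int\Gamma(x,y)\dd\rho(y)$. Then
\begin{equation}\label{eq:ustat}
\E\Big|\sum_{i\ne j}\Gamma(x_i,x_j)-(M-1)\sum_i\Gamma_1(x_i)\Big|^2
\le2M^2\,\E|\Gamma(x_1,x_2)|^2 .
\end{equation}
Indeed $\Gamma-\Gamma_1$ is centered in each argument, so the term $(i,j)$ is
orthogonal to all terms other than itself and $(j,i)$.

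\paragraph{The upper bound in (i).}
Put $K=\sum_{1\le r<n}K_r$, so that $\E K(x_1,x_2)^2=O(d^{n-1})=o(M)$. Take
\[
w_j=\frac1M\Big(1-\frac1{M-1}\sum_{i\ne j}K(x_i,x_j)\Big).
\]
Apply \eqref{eq:ustat} to $\Gamma(x,y)=K(x,y)(\Phi(y)-\Phi_0)$, for which
$\Gamma_1=\sum_{1\le r<n}\Phi_r$. It shows that $\sum_jw_j(\Phi(x_j)-\Phi_0)$
equals $M^{-1}\sum_j\sum_{r\ge n}\Phi_r(x_j)$ up to a term of mean square
$o(1/M)$. Its mean square is therefore $(\mathcal P_\gamma(n)+o(1))/M$.
Applied to $\Gamma=K$, \eqref{eq:ustat} gives $\sum_jw_j\to1$ in probability.

Let $Y=M|\sum_jw_j(\Phi(x_j)-\Phi_0)|^2$. Normalizing the weights gives
$M\,\MMD^2(Q_{\mathrm{rw}},\rho)\le Y/(\sum_jw_j)^2$. By the lower bound,
$Y\ge\mathcal P_\gamma(n)-o(1)$ in probability. Since $Y\ge0$ and
$\E Y\to\mathcal P_\gamma(n)$, it follows that $Y\to\mathcal P_\gamma(n)$ in
probability. This proves (i).

\paragraph{Part (iii): stability.}
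The Appell tensors of $\rho$ are the Hermite tensors, and
$K_r(x,y)=\ip{A_r(x)}{A_r(y)}/r!$. Lemmas~\ref{lem:one} and~\ref{lem:flat} apply
to the samples. Put $\hat K=\sum_{r=1}^nK_r/r$ and
$\vartheta=\sqrt{d^{n-1}/M}+d^{-1/2}$, which is at most a negative power of
$M$. We have
\[
\E|\nabla_2\hat K(x_1,x_2)|^2=O(d^n),\qquad
|\nabla_2\hat K(x_1,x_1)|\prec d^{n-1/2}.
\]
The terms $i\ne j$ of $\delta_j$ are independent and centered given $x_j$, so
$\E|\delta_j|^2\prec d^n/M+d^{2n-1}/M^2$. Since $\delta_j$ is a polynomial of
bounded degree, Gaussian hypercontractivity gives
$|\delta_j|\prec\vartheta\sqrt d$.

With $S_r=\sum_iA_r(x_i)$, the vector $-\delta=-(\delta_1,\dots,\delta_M)$ is
the gradient of $\sum_{r=1}^n|S_r|^2/(2Mr\,r!)$. The Hessian of $|S_r|^2/2$ is
$(DS_r)^\top DS_r$ plus, if $r\ge2$, a block-diagonal matrix. For the first
part, $\|DS_r\|^2\le r^2\|\mathbf A_{r-1}\|^2\prec M$. Block $j$ of the second
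is $r(r-1)\sum_iY_i$, where $Y_i$ is the $d\times d$ matrix obtained by
contracting $A_r(x_i)$ with $T=A_{r-2}(x_j)$. We have
$\|Y_j\|\prec d^{r-1}\le M$. Given $x_j$, the other $Y_i$ are independent and
centered. By Lemma~\ref{lem:one}(a) they satisfy $|Y_i|\prec d|T|$, and
$\E|Y_ie|^2\prec d|T|^2$ for every unit vector $e$. So (R) gives
\[
\Big\|\sum_{i\ne j}Y_i\Big\|\prec(\sqrt{Md}+d)\,d^{(r-2)/2}\le2M .
\]
Thus $\|D\delta\|\prec1$.

Write \eqref{eq:field} as $z_j=\mathcal N(x_j,\delta_j)$, with
$\mathcal N(x,y)=\phi x+\chi y$. The scalars $\phi,\chi$ are fixed smooth
functions of $(|x|^2,\ip xy,|y|^2)/d$. They equal one at $(1,0,0)$, and their
gradients grow at most polynomially on the convex cone of possible arguments.
At $(x_j,\delta_j)$ the argument is $(1,0,0)+O_\prec(\vartheta)$. There
$\phi$ and $\chi$ are $1+O_\prec(\vartheta)$, and their gradients in $(x,y)$ are
$O_\prec(d^{-1/2})$. So $D\mathcal N$ is $(\phi I,\chi I)$ plus two rank-one
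terms of size $O_\prec(1)$, and
\begin{equation}\label{eq:N}
\|D\mathcal N\|\prec1,\qquad |D\mathcal N-(I,I)|\prec\vartheta\sqrt d,\qquad
|z_j-x_j|\prec\vartheta\sqrt d .
\end{equation}
Together with $\|D\delta\|\prec1$, this proves stability.

\paragraph{Part (iii): the error.}
Each $z_j$ has law $\rho$, so $M^2\,\E\,\MMD^2$ is the variance of
\[
\sum_j\Phi(z_j)=\sum_j\Phi(x_j)+\sum_jD\Phi(x_j)\delta_j+\sum_j\Psi(x_j,\delta_j),
\]
where $\Psi(x,y)=\Phi(\mathcal N(x,y))-\Phi(x)-D\Phi(x)y$. Differentiating the
kernel gives $|D\Phi(x)a|=\sqrt h|a|$ and
$|D^2\Phi(x)[a,b]|\le\sqrt3\,h|a||b|$. Also
\[
D\Psi[\dot x,\dot y]=D\Phi(\mathcal N)\big(D\mathcal N-(I,I)\big)[\dot x,\dot y]
+\big(D\Phi(\mathcal N)-D\Phi(x)\big)(\dot x+\dot y)-D^2\Phi(x)[\dot x,y].
\]
By \eqref{eq:N}, each of the three terms has Hilbert--Schmidt norm
$O_\prec(\vartheta)$ at $(x_j,\delta_j)$. The Gaussian Poincar\'e inequality
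bounds the variance of $\sum_j\Psi(x_j,\delta_j)$ by
\[
\E\Big[(1+\|D\delta\|^2)\sum_j|D\Psi(x_j,\delta_j)|^2\Big]\prec M\vartheta^2,
\]
so this variance is $o(M)$.

The middle sum is $-M^{-1}\sum_{i,j}\Gamma(x_i,x_j)$ with
$\Gamma(x,y)=D\Phi(y)\nabla_2\hat K(x,y)$, which is centered in $x$. Gaussian
integration by parts gives $\E[D\Phi\,\nabla H_\nu]=|\nu|\,\E[\Phi H_\nu]$, so
$\Gamma_1=\sum_{r=1}^n\Phi_r$. Moreover
$\E|\Gamma(x_1,x_2)|^2=O(d^{n-1})=o(M)$. The diagonal terms contribute variance
at most $\E|\Gamma(x_1,x_1)|^2/M\prec d^{2n-2}/M\le M\vartheta^4$. By
\eqref{eq:ustat}, $\sum_j\Phi(z_j)$ differs from $\sum_j\sum_{r>n}\Phi_r(x_j)$
by a term of variance $o(M)$. Its variance is therefore
$M(\mathcal P_\gamma(n+1)+o(1))$. \qed

\subsection{Theorem~\ref{thm:rate}: the rate of stable fields}\label{app:rate}

\paragraph{Part (i).}
Put $d=\lceil M^{1/n+1/n^2}\rceil$, and let $u(x)$ be the first $d+1$ whitened
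coordinates. Choose $\Pi:\R^{d+1}\to\R^d$ with orthonormal rows and
$\Pi\,\E u(z_1)=0$, and put $\zeta(x)=\Pi u(x)$. The vectors
$\zeta_j=\zeta(z_j)$ are centered, exchangeable and $M^\theta$-stable. Let
$v=\E|\zeta_1|^2$, $\tilde w_j=w_jk(0,z_j)$ and $\tilde\rho=k(0,\cdot)\rho$. The
linear map $\zeta$ has norm at most $(d+1)^\alpha$, so \eqref{eq:fock} gives
\begin{equation}\label{eq:T}
T_r:=\sum_j\tilde w_j\zeta_j^{\otimes r}-\int\zeta^{\otimes r}\dd\tilde\rho,
\qquad |T_r|\le Cd^{\alpha r}\,\MMD(Q,\rho).
\end{equation}
Under $\pi$, the ratio $|u|^2/d$ tends to $1$ or $1/3$, and the component of
$u$ removed by $\Pi$ has second moment at most one. So $|\zeta|^2\ge d/4$ with
$\pi$-probability tending to one. Since $\tilde\rho$ is a fixed nonzero finite
measure that is absolutely continuous with respect to $\pi$, we get
$\int|\zeta|^2\dd\tilde\rho\ge c_0d$.

Suppose that along a subsequence, with probability bounded away from zero, some
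admissible weights give $\MMD<M^{-\alpha-3\alpha/n}$. Then $T_0\to0$. Also
$|\operatorname{tr}T_2|\le\sqrt d\,|T_2|=o(d)$, because
$d^{2\alpha}\le CM^{3\alpha/n}$. Hence
\begin{equation}\label{eq:spread}
c_0\le\sum_j\tilde w_j\le C,\qquad\sum_j\tilde w_j|\zeta_j|^2\ge c_0d .
\end{equation}

We claim that $v\ge c_0dM^{-\theta}$. Note that $dM^{-\theta}$ exceeds
$M^{2\theta}$ by a power of $M$. If $\|w\|_1\le M^\theta$, then
\eqref{eq:spread} gives $\max_j|\zeta_j|^2\ge c_0dM^{-\theta}$, and the claim
follows from \eqref{eq:shell}. Under the variance hypothesis it follows because
$\Pi$ removes one direction, of variance $O_\prec(M^{2\theta})$.

Thus $\kappa^n\le CM^{3n\theta}=CM^{3/(7n)}$. Each of the three terms in
parentheses in \eqref{eq:budget} is at most $M^{-1/(2n)}$, so \eqref{eq:budget}
holds for large $M$ with $\eta=1/(15n)$. Apply Theorem~\ref{thm:barrier} with
$\ell=n+1$ to the nodes $\zeta_j$, the weights $\tilde w$, and the image of
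$\tilde\rho$ under $\zeta$. With \eqref{eq:T} and \eqref{eq:spread} it gives
\[
c_0M^{-1/2}\le\tfrac12|\tilde w|\le\max_{r\le n+1}v^{-r/2}|T_r|
\le C\big(d^{2\alpha-1}M^\theta\big)^{(n+1)/2}\,\MMD .
\]
So $\MMD^2\ge c_0M^{-s}$, where
\[
s=1+(2\alpha-1)\Big(1+\frac1n\Big)^2+\frac{n+1}{7n^2}
\le2\alpha+\frac{6\alpha-2}{n}.
\]
This contradicts the assumed bound for large $M$.

\paragraph{Part (ii): a polynomial space.}
Let $\psi_\nu$ be the product Hermite or Legendre polynomials in the whitened
coordinates, orthonormal for $\pi$, and let
$\hat\Phi_\nu=\int\Phi\psi_\nu\dd\pi$. Put $\omega_a=2/(2+a^{2\alpha})$ and
$\omega^\nu=\prod_a\omega_a^{\nu_a}$. Fix $\varsigma\in(1/(2\alpha),1)$, so that
$\sum_a\omega_a^\varsigma<\infty$. We claim that
\begin{equation}\label{eq:summable}
\sum_\nu|\hat\Phi_\nu|^2(\omega^\nu)^{\varsigma-1}<\infty .
\end{equation}
For the Gaussian prior,
$\sum_\nu t^\nu|\hat\Phi_\nu|^2=\prod_a(1+2a^{-2\alpha}(1-t_a))^{-1/2}$. Hence
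$|\hat\Phi_\nu|^2\le\omega^\nu$, and the sum is at most
$\prod_a(1-\omega_a^\varsigma)^{-1}$. For the uniform prior, Rodrigues' formula
gives $|\hat\Phi_\nu|\le\sup|\partial_u^\nu\Phi|/\nu!$, while
\begin{equation}\label{eq:deriv}
|\partial_x^\nu\Phi|^2=\prod_a(2\nu_a-1)!!\le2^{|\nu|}\nu! .
\end{equation}
The sum is then at most
$\prod_a\exp(2a^{-2\alpha}\omega_a^{\varsigma-1})$, which is finite.

Let $\mathcal D=\sum_\nu(\omega^\nu)^\varsigma\psi_\nu^2\ge1$. We draw the nodes
independently from a law $\mu$ for which $\varphi=\mathrm d\pi/\mathrm d\mu$
satisfies $\varphi\mathcal D\le C$. For the uniform prior,
$\psi_\nu^2\le\prod_a(2\nu_a+1)$, so $\mathcal D$ is bounded and we take
$\mu=\pi$. For the Gaussian prior we take $\mu$ proportional to $\mathcal D\pi$.
By Mehler's formula, its whitened coordinates are independent centered
Gaussians with the bounded variances
$(1+\omega_a^\varsigma)/(1-\omega_a^\varsigma)$. In both cases each whitened
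coordinate is a uniformly Lipschitz function of its own Gaussian variable, so
the nodes are stable.

Fix $\epsilon'\in(0,1)$, put $R=M^{1-\epsilon'}$, and let $V$ be spanned by the
$\psi_\nu$ with $(\omega^\nu)^\varsigma\ge1/R$. Then $1\in V$, and the sum of
$\varphi\psi_\nu^2$ over these $\nu$ is at most $CR$. Integrating against $\mu$
gives $\dim V\le CR$. By \eqref{eq:summable}, the residual $\Phi^\perp$ of the
projection of $\Phi$ onto $V$ satisfies
$\|\Phi^\perp\|_{L^2(\pi)}^2\le CR^{1-1/\varsigma}$.

\paragraph{Part (ii): the weights.}
Split the nodes into two halves, and let $\pi_1,\pi_2$ be their empirical
measures multiplied by $\varphi$. By (C), the event $\Omega$ that
$\|f\|_{L^2(\pi_1)}^2\ge\frac12\|f\|_{L^2(\pi)}^2$ for all $f\in V$ has
probability tending to one. On $\Omega$ let $P$ be the least-squares projection
onto $V$ in $L^2(\pi_1)$, and define
\[
\int f\dd Q=\int Pf\dd\rho+\int p\,(f-Pf)\dd\pi_2 .
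\]
This is a quadrature on the $M$ nodes, and it has unit sum because $P1=1$. Its
error is $\int p(f-Pf)\dd(\pi_2-\pi)$. Given the first half, this is a
Monte-Carlo error with mean square at most $C\|f-Pf\|_{L^2(\pi)}^2/M$. On
$\Omega$,
\[
\|\Phi-P\Phi\|_{L^2(\pi)}\le\|\Phi^\perp\|_{L^2(\pi)}
+\sqrt2\,\|\Phi^\perp\|_{L^2(\pi_1)} .
\]
Hence $\E[\mathbf 1_\Omega\MMD^2]\le CM^{-1}R^{1-1/\varsigma}$. Take
$\varsigma$ near $1/(2\alpha)$ and $\epsilon'$ small, and apply Markov's
inequality.

The weights on the second half have bounded $\ell_1$ norm because $p\varphi$ is
bounded. Those on the first half represent $f\mapsto\Delta(Pf)$, where
$\Delta=\rho-p\pi_2$. As a functional on $V\subset L^2(\pi)$, it satisfies
$\E\|\Delta\|^2\le C\dim V/M\to0$. For $|f|\le1$ we have
$\|Pf\|_{L^2(\pi)}\le C$ on $\Omega$. So the $\ell_1$ norm of these weights
tends to zero in probability. \qed

\subsection{Theorem~\ref{thm:price}: the price of equivariance}\label{app:price}

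\paragraph{The reweighted samples.}
Since $1/B\le p\le B$, the proof of Theorem~\ref{thm:rate}(ii) also applies with
$\mu=\rho$, which gives the upper bound. By rejection sampling, $M$ samples of
$\rho$ can be coupled to lie among $\lceil2BM\rceil$ independent samples of
$\pi$ with probability tending to one. The last sentence of
Theorem~\ref{thm:rate}(i), applied to those prior samples with each $n$, gives
the lower bound.

\paragraph{The lower bound for all quadratures.}
Take the term $\ell=2$ of \eqref{eq:fock} with $c=0$. The quadrature contributes
an operator of rank at most $M$. The posterior contributes an operator that
dominates $c_0\operatorname{diag}(a^{-2\alpha})$, because $p\,k(0,\cdot)$ is
bounded below on the support. The Eckart--Young theorem gives
$\MMD^2\ge c_0\sum_{a>M}a^{-4\alpha}\ge c_0M^{1-4\alpha}$.

\paragraph{Expansion in signs.}
Under the prior, $x_a=a^{-\alpha}\sum_{i\ge1}2^{-i}s_{ai}$ with independent
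uniform signs $s_{ai}$. The function $f=p\,(\Phi-\int\Phi\dd\rho)$ has prior mean
zero. By \eqref{eq:deriv} and Leibniz's rule,
$|\partial_x^\nu f|\le C^{|\nu|+1}\nu!$. Expand
$f=\sum_S\hat f_S\prod_{(a,i)\in S}s_{ai}$ over finite nonempty sets $S$. The
coefficient $\hat f_S$ is an average of
$\partial_x^\nu f\cdot\prod_{(a,i)\in S}2^{-i}a^{-\alpha}$, where $\nu_a$ counts
the pairs $(a,i)$ in $S$. Since $\nu!\le\prod_{(a,i)\in S}i$,
\[
|\hat f_S|\le C\prod_{(a,i)\in S}\tau_{ai},\qquad
\tau_{ai}=Ci\,2^{-i}a^{-\alpha}.
\]
At most $Ct^{-1/\alpha}$ of the $\tau_{ai}$ exceed $t$. We can therefore index
the signs by $r=1,2,\dots$ so that $\tau_r\le Cr^{-\alpha}$.

List the irreducible polynomials $P_1,P_2,\ldots\in\mathbb F_2[t]$ other than
$t$ by nondecreasing degree. There are at least $2^D/(2D)$ irreducible
polynomials of degree $D$, so $2^{\deg P_r}\le r^{1+o(1)}$. Fix
$\alpha'\in(1/2,\alpha)$. Then $\tau_r\le2^{-\alpha'\deg P_r}$ for all but
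finitely many $r$. With $P_S=\prod_{r\in S}P_r$, it follows that
\[
|\hat f_S|\le C\,2^{-\alpha'\deg P_S}.
\]

\paragraph{The nodes.}
Let $2^m\le M<2^{m+1}$. The polynomials with constant term one, modulo
$t^{2m+1}$, form a multiplicative group of order $2^{2m}$. The map
$\Lambda(P)=P'/P\bmod t^{2m}$ is a homomorphism from it to an additive group of
exponent two. Its kernel consists of the $P$ whose coefficients of
$t,t^3,\dots,t^{2m-1}$ vanish. Its image therefore has $2^m$ elements, and
$2^m$ characters $\chi$ with values $\pm1$.

Draw one sequence $(s_r)$ of uniform signs, and let $z_\chi$ be the point with
signs $s_r\,\chi(\Lambda(P_r))$. Averaging over $\chi$ removes every term with
$\Lambda(P_S)\ne0$, so
\[
\E\Big|2^{-m}\sum_\chi f(z_\chi)\Big|^2
=\sum_{S\ne\emptyset:\ \Lambda(P_S)=0}|\hat f_S|^2 .
\]
For such an $S$ the polynomial $P_S$ is squarefree and nonconstant, so
$P_S'\ne0$. As $t^{2m}$ divides $P_S'$, we get $\deg P_S>2m$. The polynomial
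$P_S$ determines $S$, and $m$ of its coefficients are prescribed. Hence at most
$2^{D-m}$ of these sets have $\deg P_S=D$, and the sum is at most
\[
C\sum_{D>2m}2^{D-m}2^{-2\alpha'D}\le CM^{1-4\alpha'}.
\]
Give $z_\chi$ the weight $p(z_\chi)/\sum_{\chi'}p(z_{\chi'})$, and give any
remaining nodes weight zero. Then $\MMD\le B\,|2^{-m}\sum_\chi f(z_\chi)|$.
Since $\alpha'$ can be arbitrarily close to $\alpha$, the theorem follows. \qed

\paragraph{Linear inverse problems.}
After whitening the noise, $p(x)$ is proportional to
$e^{-|Ax-y|^2/2}=\E e^{\mathrm i\ip{g}{Ax-y}}$, with $g$ standard Gaussian. This
function is bounded below on the support. H\"older's inequality and the
multinomial theorem bound its derivative of order $\nu$ by
$\sqrt{|\nu|!}\prod_a|A\mathbf e_a|^{\nu_a}\le\sqrt{\nu!}\,|A|^{|\nu|}$. So the
hypothesis of Theorem~\ref{thm:price} holds.

\subsection{Proposition~\ref{prop:positive}: positive weights}

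Put $u_i=u(x_i)$, let $A_n$ be the Appell tensor of $u_1$, and let
$S=\sum_iA_n(u_i)$. Since $p$ is bounded, each moment of $\ip e{u_1}$ is bounded
uniformly over unit vectors $e$. By \eqref{eq:app2}, each moment of
$|A_n(u_1)|/d^{n/2}$ is bounded, and $f_e(u)=\ip{A_n(u)}{e^{\otimes n}}$ is a
monic polynomial of degree $n$ in $\ip eu$ with bounded coefficients. It has
mean zero. As $n$ is even, $f_e(u)\ge\frac12\ip eu^n-C$.

The truncation $\tilde f_e=\min(f_e,d^{1/4})$ takes values in $[-C,d^{1/4}]$.
The moment bounds give $\E\tilde f_e(u_1)\ge-1/M$ for large $M$. Apply
Hoeffding's inequality on a net of the unit sphere with mesh $M^{-C}$ and size
$M^{O(d)}$. The map $e\mapsto\tilde f_e(u_i)$ is $n|A_n(u_i)|$-Lipschitz, and
$M\le d^{n-2}$. So, with probability tending to one,
\[
\sum_i\tilde f_e(u_i)\ge-Cd^{1/4}\sqrt{Md\log M}\ge-Cd^{n/2-1/4}\sqrt{\log M}
\quad\text{for every unit }e .
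\]
With probability tending to one we also have $|u_j|\ge\sqrt d/2$ for all $j$.
If $\ip e{u_j}\ge\tau|u_j|$ for some $j$, then
\[
\ip{S}{e^{\otimes n}}\ge f_e(u_j)-d^{1/4}+\sum_i\tilde f_e(u_i)
\ge c_0\tau^nd^{n/2}.
\]

Now take any quadrature as in the statement, and use the notation of
\eqref{eq:T} with $\zeta=u$. We may assume $\MMD\le M^{-\alpha}$. Since
$d\le2\sqrt M$, the bounds \eqref{eq:spread} follow as before. The weights are
nonnegative, so Jensen's inequality gives
$\sum_j\tilde w_j|\zeta_j|^n\ge c_0d^{n/2}$. Consequently
\[
\Big\langle S,\sum_j\tilde w_j\zeta_j^{\otimes n}\Big\rangle\ge c_0\tau^nd^n .
\]
The root mean square of $|S|$ is at most $C\sqrt M\,d^{n/2}\le Cd^{n-1}$. The
same bound holds for $\ip{S}{\int u^{\otimes n}\dd\tilde\rho}$, by Minkowski's
inequality and $\E\ip{S}{e^{\otimes n}}^2\le CM$. Neither quantity depends on
the quadrature. Hence, with probability tending to one, every such quadrature
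has $\ip{S}{T_n}\ge c_0\tau^nd^n$, and so $|T_n|^2\ge d^nM^{-1-o(1)}$. By
\eqref{eq:T},
\[
\MMD^2\ge d^{-(2\alpha-1)n}M^{-1-o(1)}=M^{-2\alpha-(4\alpha-2)/(n-2)-o(1)},
\]
which exceeds the stated bound for large $M$. \qed

\end{document}
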